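\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\pr}{\mathsf{P}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\wt}{\mathrm{W}}
\newcommand{\lrt}{\mathrm{L}}
\newcommand{\rt}{\mathrm{R}}
\newcommand{\Normal}{\mathrm{N}}
\newcommand{\inP}{\overset{\mathrm{pr}}{\rightarrow}}
\newcommand{\inD}{\Rightarrow}

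\title{A Short and Unified Proof of the Stacking Principle\\ for Multiply-Imputed Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stacking principle of Chan (2022) gives the joint limiting distribution of the Wald, likelihood ratio and score statistics computed from arbitrary stacks of imputed datasets. Its existing proofs import the large-sample theory of multiple imputation estimators to treat the Wald statistic, and then invoke the equivalence of the three tests on stacked data. In this paper, we give a proof that needs neither result. A pigeonhole argument locates all stacked estimators, and expanding the score at the restricted estimator reduces the three statistics to one quadratic form. The proof takes about a page. It covers nuisance parameters, local alternatives, unequal odds of missing information and any fixed number of imputations, and its approximation is uniform over all stacks. We also state the likelihood regularity that the original theorem leaves implicit, and derive it from the classical complete-data conditions.
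\end{abstract}

\section{A second look at stacked tests}

\subsection{Introduction}
Multiple imputation (MI) replaces an incomplete dataset by several completed ones; see \citet{rubin1987}. \citet{chan2022} showed that an analyst can carry out an MI test by stacking these datasets in different ways and passing each stack to an ordinary complete-data test. The basis of the method is his Theorem 3.1, which he calls a stacking principle. His estimators of the odds of missing information and his reference null distribution are both derived from it.

The goal of this paper is to prove that theorem by a short and elementary argument. The rest of this section fixes the notation and reviews the existing proofs. Section~\ref{sec:plan} explains the idea. Section~\ref{sec:main} states the theorem and discusses its conditions, and Section~\ref{sec:conclusion} concludes. The entire proof is in Section~\ref{sec:proof}, and it uses no other result of the paper.

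\subsection{Background and notation}\label{sec:setup}
Let $X$ consist of $n$ independent rows, with density $f(X\mid\psi)$ for $\psi=(\theta^\T,\eta^\T)^\T\in\Psi$. Here $\theta\in\mathbb{R}^k$ is of interest, and the nuisance parameter $\eta$ may be absent. The null hypothesis is $H_0:\theta=\theta_0$. Write $u(\psi\mid X)$ and $-I(\psi\mid X)$ for the gradient and the Hessian of $\log f(X\mid\psi)$. Let $\widehat\psi=\widehat\psi(X)$ be the maximum likelihood estimator (MLE), with $\theta$-part $\widehat\theta$, and let $\widehat\psi_0=\widehat\psi_0(X)$ be the MLE under $H_0$. The Wald, likelihood ratio (LR) and Rao's score (RS) statistics are
\begin{align*}
 d_{\wt}(X)&:=(\widehat\theta-\theta_0)^\T\,\widehat V(X)^{-1}(\widehat\theta-\theta_0),\\
 d_{\lrt}(X)&:=2\log\{f(X\mid\widehat\psi)/f(X\mid\widehat\psi_0)\},\\
 d_{\rt}(X)&:=u(\widehat\psi_0\mid X)^\T I(\widehat\psi_0\mid X)^{-1}u(\widehat\psi_0\mid X).
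\end{align*}
We take $\widehat V(X)$ to be the $\theta$-block of $I(\widehat\psi\mid X)^{-1}$. Other variance estimators are covered by Remark~\ref{rem:variance}.

Suppose that only $X_{\obs}$ is observed, and that an imputer supplies completed datasets $X^1,\ldots,X^m$. For a non-empty multiset $S$ from $\{1,\ldots,m\}$, let $X^S$ be the dataset of $n|S|$ rows obtained by stacking $X^\ell$, $\ell\in S$. Sizes, sums and products respect multiplicity. A complete-data test treats the rows of its input as independent, so the likelihood it uses is
\begin{equation}\label{eq:product}
 f(X^S\mid\psi)=\prod_{\ell\in S}f(X^\ell\mid\psi).
\end{equation}
The statistics under study are
\[
 \widehat d^S_{\aleph}:=d_{\aleph}(X^S)/|S|,\qquad \aleph\in\{\wt,\lrt,\rt\}.
\]
A superscript $\ell$ or $S$ on an estimator indicates that it is computed from $X^\ell$ or $X^S$. A bar indicates an average, as in $\bar\theta^S:=\sum_{\ell\in S}\widehat\theta^\ell/|S|$. All limits are taken as $n\to\infty$ with $m$ fixed, and ``$\inD$'' and ``$\inP$'' denote convergence in distribution and in probability. The MLEs that define the statistics are understood to exist with probability tending to one.

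\subsection{Existing proofs and related results}\label{sec:existing}
\citet{mengRubin1992} established the asymptotic equivalence of the MI Wald and LR statistics. \citet{chanMeng2022} replaced the average of the $m$ MLEs by the maximizer of the average log-likelihood. This amounts to using $\widehat d^S_{\lrt}$ with $S=\{1,\ldots,m\}$, and they showed that the replacement is asymptotically harmless under $H_0$. A general estimating-equation treatment of MI is given by \citet{xieMeng2017}.

We know of two proofs of the joint result for all stacks and all three tests. Both are in the supplement to \citet{chan2022}. The first, in its Section C.1, combines a Gaussian calculation with three inputs:
\begin{itemize}
 \item[(i)] the relation $\sqrt n(\widehat\theta^S-\bar\theta^S)\inP0$, cited from Lemma 1 of \citet{wangRobins1998};
 \item[(ii)] the convergence of $n|S|\widehat V^S$, inferred from the assumed convergence of each $n\widehat V^\ell$;
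 \item[(iii)] the asymptotic equivalence of $d_{\wt}(X^S)$, $d_{\lrt}(X^S)$ and $d_{\rt}(X^S)$.
\end{itemize}
The second, suggested by a referee and outlined in its Remark C.1, replaces (i) by an influence-function representation of Wang and Robins, which splits the score into observed-data and missing-data parts. It still needs (ii) and (iii).

These inputs contain the analytic work of the theorem. In particular, (iii) is not literally the textbook result for independent observations, because the rows of $X^S$ are repeated and dependent. Our argument does not use (i)--(iii) as inputs, and it proves all three along the way.

\section{Motivation and plan of proof}\label{sec:plan}
MLEs are not additive under stacking, but the log-likelihood and its derivatives at any one point are exactly additive, by (\ref{eq:product}). We use this in two ways.

First, a parameter value that fits the stack at least as well as some reference value must do so for at least one layer of the stack. If the reference value satisfies $H_0$, this observation locates the restricted and unrestricted MLEs of every stack at once. No consistency theorem for stacked data is needed.

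Second, consider the normalized score of the stack at its restricted MLE. Its nuisance coordinates vanish, so it has the form $(\lambda^\T,0^\T)^\T$. Expanding it for the stack as a whole shows that all three statistics are, to first order, the same quadratic form in $\lambda$. Expanding it layer by layer expresses $\lambda$ through $\bar\theta^S$, whose limiting law is given by the assumptions.

The tools are classical. The vector $\lambda$ is the Lagrange multiplier of \citet{aitchisonSilvey1958} and \citet{silvey1959}, and its use to compare the three tests is standard; see \citet{engle1984}. \citet{geyer2013} stresses, following Le Cam, that likelihood asymptotics require a nearly quadratic log-likelihood rather than independent data. Stating consistency through likelihood level sets goes back to \citet{wald1949}. Working with the average log-likelihood in MI testing is the approach of \citet{chanMeng2022}. Our final Gaussian step is essentially Chan's, with a standard unconditioning argument of the kind used by \citet{schenkerWelsh1988}. What we contribute is the arrangement of these ideas into a direct proof.

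\section{Conditions and main result}\label{sec:main}

\subsection{Stacking principle}
Let $(\theta^\star,\eta^\star)$ be the true parameter, where $\theta^\star$ may depend on $n$, and put $\psi_0:=(\theta_0^\T,\eta^{\star\T})^\T$. Let $J$ be the limiting complete-data Fisher information per row at $\psi_0$, assumed positive definite. Let $V_1$ be the $\theta$-block of $J^{-1}$, let $T_1$ be its observed-data counterpart, and put $B_1:=T_1-V_1$. The eigenvalues $r_1,\ldots,r_k\ge0$ of $B_1V_1^{-1}$ are the odds of missing information. Write $R:=\diag(r_1,\ldots,r_k)$.

\begin{condition}\label{cond:normal}
The observed-data MLE satisfies $\sqrt n(\widehat\theta_{\obs}-\theta^\star)\inD\Normal_k(0,T_1)$.
\end{condition}

\begin{condition}\label{cond:proper}
Given $X_{\obs}$, the estimators $\widehat\theta^1,\ldots,\widehat\theta^m$ are independent, and the conditional law of each $\sqrt n(\widehat\theta^\ell-\widehat\theta_{\obs})$ converges weakly to $\Normal_k(0,B_1)$ in probability. Also $n\widehat V^\ell\inP V_1$.
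\end{condition}

These are Conditions 2 and 3 of \citet{chan2022} on the scale of one row, except that $B_1$ is allowed to be singular. They say nothing about the likelihood function. In that paper, its regularity is a background assumption that enters through inputs (i) and (iii). A self-contained proof has to write it down. Define
\[
 \rho(X):=\sup\{\|\psi-\psi_0\|:\ f(X\mid\psi)\ge f(X\mid\psi_0)\}.
\]

\begin{condition}[Likelihood regularity]\label{cond:regular}
The log-likelihood is twice continuously differentiable on a fixed open ball $U\subseteq\Psi$ centered at $\psi_0$. For each $\ell$ and each $c>0$,
\[
 \textup{(a)}\quad\rho(X^\ell)=O_p(n^{-1/2}),\qquad\qquad
 \textup{(b)}\quad\sup_{\|\psi-\psi_0\|\le c/\sqrt n}\|I(\psi\mid X^\ell)/n-J\|\inP0 .
\]
\end{condition}

Part (a) is root-$n$ consistency of maximum likelihood in Wald's form, and part (b) is the law of large numbers for the information. Each concerns one dataset at a time and mentions neither stacking nor any test statistic. Section~\ref{sec:regularity} shows that they hold in the usual setting for MI.

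\begin{definition}\label{def:local}
Take an orthogonal $Q$ with $V_1^{-1/2}B_1V_1^{-1/2}=QRQ^\T$, and put $A:=Q^\T V_1^{-1/2}$. A local alternative with shift $\delta\in\mathbb{R}^k$ is a sequence of true values such that $\sqrt nA(\theta^\star-\theta_0)\to\delta$.
\end{definition}

This is the choice of $A$ made in Chan's proof, and $H_0$ gives $\delta=0$. Note that
\begin{equation}\label{eq:A}
 A^\T A=V_1^{-1},\qquad AB_1A^\T=R,\qquad AT_1A^\T=I_k+R,
\end{equation}
where $I_k$ is the identity matrix.

\begin{theorem}\label{thm:main}
Assume Conditions \ref{cond:normal}--\ref{cond:regular} under a local alternative with shift $\delta$. For each $\aleph\in\{\wt,\lrt,\rt\}$,
\begin{equation}\label{eq:uniform}
 \sup_S\Big|\,\widehat d^S_{\aleph}-n\|A(\bar\theta^S-\theta_0)\|^2\Big|\inP0,
\end{equation}
where $S$ ranges over all non-empty multisets from $\{1,\ldots,m\}$. Moreover, jointly in $S$ and $\aleph$,
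\begin{equation}\label{eq:limit}
 \widehat d^S_{\aleph}\inD\sum_{j=1}^k\Big\{\delta_j+(1+r_j)^{1/2}W_j+r_j^{1/2}\bar Z_{j(S)}\Big\}^2,
\end{equation}
where all $W_j$ and $Z_{j\ell}$ are independent standard normal variables and $\bar Z_{j(S)}:=\sum_{\ell\in S}Z_{j\ell}/|S|$.
\end{theorem}

Statement (\ref{eq:limit}) is Theorem 3.1 of \citet{chan2022}. The uniformity in (\ref{eq:uniform}) requires no additional argument.

\begin{remark}\label{rem:variance}
The theorem also holds for general plug-in variance estimators. Suppose that $N\widehat V(X)=\Phi\{G(\widehat\psi\mid X)/N\}$ for any dataset of $N$ rows, where $G$ is a sum over rows that satisfies Condition~\ref{cond:regular}(b) with some limit $G_0$, and $\Phi$ is continuous at $G_0$. The expected-information, outer-product and sandwich estimators have this form. Step 1 of the proof applies to $G$ exactly as it does to $I$, and gives $n|S|\widehat V^S=\Phi(G_0)+o_p(1)$ uniformly in $S$. Taking $S=\{1\}$ and using Condition~\ref{cond:proper} gives $\Phi(G_0)=V_1$. The proof uses nothing else about $\widehat V$.
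\end{remark}

\begin{remark}
Chan writes $V_1=nI_{\com}^{-1}$, where $I_{\com}$ is the complete-data information about $\theta$. When $\eta$ is present, we have read this as the information adjusted for $\eta$. Nothing is lost by doing so. For the inverse-information estimator, $n\widehat V^\ell$ converges to the $\theta$-block of $J^{-1}$ by Condition~\ref{cond:regular}, so Condition~\ref{cond:proper} admits no other value of $V_1$.
\end{remark}

\subsection{Discussion of the regularity condition}\label{sec:regularity}
The next result is not used to prove Theorem~\ref{thm:main}. It shows that Condition~\ref{cond:regular} follows from the classical assumptions on the complete-data model when the imputations are drawn in the usual proper way.

\begin{proposition}\label{prop:regular}
Under a local alternative, Condition~\ref{cond:regular} is implied by the following assumptions.
\begin{enumerate}
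 \item The complete rows are independent and identically distributed. The log-density of a row is twice continuously differentiable on $U$, and its second derivatives are dominated there by a function integrable under $\psi_0$. At $\psi_0$, the score of a row has mean zero, and its covariance and the expected information of a row both equal $J$.
 \item Wald's consistency property holds: $\rho(X)\inP0$ for complete data drawn under $\psi_0$.
 \item The missingness mechanism is ignorable. The missing part of $X^\ell$ is drawn from $f(X_{\mis}\mid X_{\obs},\psi_0+h^\ell/\sqrt n)$. Given $X_{\obs}$, the law of $h^\ell$ is within $o_p(1)$, in total variation, of a normal law with $O_p(1)$ mean and a fixed non-singular covariance matrix.
\end{enumerate}
\end{proposition}

Assumption 3 covers posterior predictive imputation whenever the Bernstein--von Mises theorem applies. It also covers imputation based on the normal approximation to the posterior.

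Some assumption of this kind is needed in any proof. Conditions \ref{cond:normal} and \ref{cond:proper} do not control the imputed estimates of $\eta$ well enough to imply (\ref{eq:limit}), even in a smooth model.

\begin{example}\label{eg:necessary}
Let the rows be $(x_i,y_i)^\T\sim\Normal_2\{(\theta+\eta^2,\eta)^\T,I_2\}$, with $\theta^\star=\theta_0=\eta^\star=0$. For a dataset of $N$ rows, $\widehat\theta=\bar x-\bar y^2$ and $N\widehat V=1+4\bar y^2$. Suppose that $n$ is even and the last $n/2$ rows are missing, so that $V_1=B_1=1$ and $T_1=2$. Impute these rows from the posterior predictive law under a flat prior. Then add $(2n^{-1/2},\,2\xi_\ell n^{-1/4})$ to every imputed row of $X^\ell$, where the $\xi_\ell$ are independent fair signs.

Let $\bar x^S$ and $\bar y^S$ be the column means of the stack before the shift. Both are $O_p(n^{-1/2})$. Hence $n|S|\widehat V^S\inP1$ and
\[
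 \sqrt n\,\widehat\theta^S=\sqrt n\,\bar x^S+1-(n^{1/4}\bar y^S+\bar\xi^S)^2
 =\sqrt n\,\bar x^S+1-(\bar\xi^S)^2+o_p(1).
\]
For singletons the shift cancels, so Conditions \ref{cond:normal} and \ref{cond:proper} hold. For $S=\{1,2\}$, however, $\widehat d^S_{\wt}\inD(Y+b)^2$, where $Y\sim\Normal(0,5/2)$ and $b\sim\mathrm{Bernoulli}(1/2)$ are independent. This limit has mean $3$, whereas the limit in (\ref{eq:limit}) has mean $5/2$. Such an imputer lies outside the setting that Chan intends, and is excluded by Condition~\ref{cond:regular}(a).
\end{example}

\section{Conclusion and discussion}\label{sec:conclusion}
The stacking principle follows from the product formula (\ref{eq:product}), Taylor's formula and the continuous mapping theorem. The proof needs no influence functions and no decomposition of the score into observed and missing parts. It never solves for the restricted estimator of $\eta$ or uses a formula for the inverse of a partitioned matrix.

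It also separates the roles of the assumptions. The approximation (\ref{eq:uniform}) uses only Condition~\ref{cond:regular}, whatever the dependence among $X^1,\ldots,X^m$. Properness of the imputation enters only in the last step. For an uncongenial imputer who satisfies Condition~\ref{cond:regular}, the limit of the stacked statistics can therefore be read off from the joint limit of the $\sqrt n(\widehat\theta^\ell-\theta_0)$, when it exists. How to calibrate a test in that case is a question we do not address.

\begin{thebibliography}{99}
\bibitem[Aitchison and Silvey(1958)]{aitchisonSilvey1958}
Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} \textbf{29}, 813--828.

\bibitem[Chan(2022)]{chan2022}
Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. \emph{Ann. Statist.} \textbf{50}, 930--948. Numbering follows arXiv:2112.14995, which includes the supplement.

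\bibitem[Chan and Meng(2022)]{chanMeng2022}
Chan, K. W. and Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. \emph{Statist. Sinica} \textbf{32}, 1489--1514.

\bibitem[Engle(1984)]{engle1984}
Engle, R. F. (1984). Wald, likelihood ratio, and Lagrange multiplier tests in econometrics. In \emph{Handbook of Econometrics}, Vol. II, Chapter 13. North-Holland.

\bibitem[Geyer(2013)]{geyer2013}
Geyer, C. J. (2013). Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. \emph{IMS Collections} \textbf{10}, 1--24. arXiv:1206.4762.

\bibitem[Meng and Rubin(1992)]{mengRubin1992}
Meng, X.-L. and Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. \emph{Biometrika} \textbf{79}, 103--111.

\bibitem[Rubin(1987)]{rubin1987}
Rubin, D. B. (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley.

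\bibitem[Schenker and Welsh(1988)]{schenkerWelsh1988}
Schenker, N. and Welsh, A. H. (1988). Asymptotic results for multiple imputation. \emph{Ann. Statist.} \textbf{16}, 1550--1566.

\bibitem[Silvey(1959)]{silvey1959}
Silvey, S. D. (1959). The Lagrangian multiplier test. \emph{Ann. Math. Statist.} \textbf{30}, 389--407.

\bibitem[van der Vaart(1998)]{vdv1998}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} \textbf{20}, 595--601.

\bibitem[Wang and Robins(1998)]{wangRobins1998}
Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. \emph{Biometrika} \textbf{85}, 935--948.

\bibitem[Xie and Meng(2017)]{xieMeng2017}
Xie, X. and Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective: what happens when God's, imputer's and analyst's models are uncongenial? (with discussion). \emph{Statist. Sinica} \textbf{27}, 1485--1594.
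\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Write $s:=|S|$, and let $\widetilde\psi:=\widehat\psi_0(X^S)$ be the restricted MLE of the stack.

\medskip\noindent\textbf{(Step 1) Locate the estimators.}
Let $K$ be the closed ball with center $\psi_0$ and radius $\max_\ell\rho(X^\ell)=O_p(n^{-1/2})$. It contains every $\widehat\psi^\ell$. Since $\psi_0$ satisfies $H_0$, both $\psi=\widehat\psi^S$ and $\psi=\widetilde\psi$ obey
\[
 \prod_{\ell\in S}f(X^\ell\mid\psi)\ \ge\ \prod_{\ell\in S}f(X^\ell\mid\psi_0).
\]
At least one factor must obey the same inequality, so $\widehat\psi^S$ and $\widetilde\psi$ lie in $K$ too. We may assume that $K\subset U$, as this has probability tending to one. Condition~\ref{cond:regular}(b), averaged over $\ell\in S$, gives
\begin{equation}\label{eq:info}
 I(\psi\mid X^S)/(ns)=J+o_p(1)\qquad\text{uniformly in $\psi\in K$ and in $S$.}
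\end{equation}
In particular, $ns\widehat V^S=V_1+o_p(1)$. All remainders in Steps 2 and 3 are controlled by the radius of $K$ and the error in (\ref{eq:info}), so they are uniform in $S$.

\medskip\noindent\textbf{(Step 2) Expand the score at $\widetilde\psi$.}
Since $\widetilde\psi$ maximizes the stacked likelihood over $\eta$, we can write
\[
 v:=\frac{u(\widetilde\psi\mid X^S)}{s\sqrt n}
   =\frac1s\sum_{\ell\in S}\frac{u(\widetilde\psi\mid X^\ell)}{\sqrt n}
   =\begin{pmatrix}\lambda\\0\end{pmatrix},\qquad\lambda\in\mathbb{R}^k .
\]
For $Y=X^S$ or $Y=X^\ell$, the score vanishes at $\widehat\psi(Y)$, so
\[
 u(\widetilde\psi\mid Y)=\bigg[\int_0^1I\big\{(1-t)\widetilde\psi+t\widehat\psi(Y)\mid Y\big\}\,dt\bigg]\{\widehat\psi(Y)-\widetilde\psi\}.
\]
The segment lies in $K$. Substituting into the two expressions for $v$ and using (\ref{eq:info}), we obtain
\begin{equation}\label{eq:key}
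 J^{-1}v=\sqrt n(\widehat\psi^S-\widetilde\psi)+o_p(1)=\sqrt n(\bar\psi^S-\widetilde\psi)+o_p(1)=O_p(1).
\end{equation}
The $\theta$-coordinates of this relation are
\begin{equation}\label{eq:theta}
 V_1\lambda=\sqrt n(\widehat\theta^S-\theta_0)+o_p(1)=\sqrt n(\bar\theta^S-\theta_0)+o_p(1).
\end{equation}

\medskip\noindent\textbf{(Step 3) Read off the three statistics.}
For the LR statistic, use Taylor's formula about $\widehat\psi^S$, with an intermediate point $\psi'\in K$. By (\ref{eq:info})--(\ref{eq:theta}),
\begin{alignat*}{2}
 \widehat d^S_{\wt}&=n(\widehat\theta^S-\theta_0)^\T(ns\widehat V^S)^{-1}(\widehat\theta^S-\theta_0)&&=\lambda^\T V_1\lambda+o_p(1),\\
 \widehat d^S_{\lrt}&=n(\widehat\psi^S-\widetilde\psi)^\T\{I(\psi'\mid X^S)/(ns)\}(\widehat\psi^S-\widetilde\psi)&&=v^\T J^{-1}v+o_p(1),\\
 \widehat d^S_{\rt}&=v^\T\{I(\widetilde\psi\mid X^S)/(ns)\}^{-1}v&&=v^\T J^{-1}v+o_p(1).
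\end{alignat*}
Now $v^\T J^{-1}v=\lambda^\T V_1\lambda=\|AV_1\lambda\|^2$ by (\ref{eq:A}). Together with (\ref{eq:theta}), this proves (\ref{eq:uniform}).

\medskip\noindent\textbf{(Step 4) Pass to the limit.}
Put $w:=\sqrt nA(\widehat\theta_{\obs}-\theta_0)$ and $z_\ell:=\sqrt nA(\widehat\theta^\ell-\widehat\theta_{\obs})$. By conditional independence, for any $t_0,\ldots,t_m\in\mathbb{R}^k$,
\[
 \E\exp\Big(\mathrm{i}t_0^\T w+\mathrm{i}\sum_{\ell=1}^mt_\ell^\T z_\ell\Big)
 =\E\Big\{e^{\mathrm{i}t_0^\T w}\prod_{\ell=1}^m\E\big(e^{\mathrm{i}t_\ell^\T z_\ell}\mid X_{\obs}\big)\Big\}.
\]
The product has modulus at most one. By Condition~\ref{cond:proper} and (\ref{eq:A}), it converges in probability to the constant $\prod_\ell\exp(-t_\ell^\T Rt_\ell/2)$. By Condition~\ref{cond:normal}, $w\inD\Normal_k(\delta,I_k+R)$. Hence
\[
 (w,z_1,\ldots,z_m)\inD\big(\delta+(I_k+R)^{1/2}W,\ R^{1/2}Z_1,\ \ldots,\ R^{1/2}Z_m\big),
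\]
where $W,Z_1,\ldots,Z_m$ are independent $\Normal_k(0,I_k)$ vectors. By (\ref{eq:uniform}), every $\widehat d^S_{\aleph}$ equals $\|w+\sum_{\ell\in S}z_\ell/s\|^2+o_p(1)$. The continuous mapping theorem now gives (\ref{eq:limit}), jointly in $S$ and $\aleph$.\qed

\subsection{Proof of Proposition \ref{prop:regular}}
We first verify the condition for complete data, by the classical argument, and then transfer it to $X^\ell$. Let $\pr_\psi$ be the law of the complete data and the missingness pattern under $\psi$. The pattern is regarded as part of $X_{\obs}$.

\medskip\noindent\textbf{(Step 1) Complete data.}
Work under $\pr_{\psi_0}$. For a row $x$, put
\[
 \omega_a(x):=\sup_{\|\psi-\psi_0\|\le a}\|I(\psi\mid x)-I(\psi_0\mid x)\|.
\]
By dominated convergence, $\E\omega_a\to0$ as $a\to0$. Markov's inequality and the law of large numbers therefore give $I(\psi\mid X)/n=J+o_p(1)$, uniformly on any ball that shrinks to $\psi_0$. This proves (b) for $X$. On such a ball, Taylor's formula gives
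\begin{equation}\label{eq:lan}
 \log\frac{f(X\mid\psi)}{f(X\mid\psi_0)}
 =u(\psi_0\mid X)^\T(\psi-\psi_0)-\frac n2(\psi-\psi_0)^\T\{J+o_p(1)\}(\psi-\psi_0),
\end{equation}
and $u(\psi_0\mid X)/\sqrt n\inD\Normal(0,J)$ by the central limit theorem. By assumption 2, (\ref{eq:lan}) applies to every $\psi$ at which its left side is non-negative. It follows that $\rho(X)=O_p\{\|u(\psi_0\mid X)\|/n\}=O_p(n^{-1/2})$, which is (a).

If $h_n\to h$, then (\ref{eq:lan}) at $\psi=\psi_0+h_n/\sqrt n$ converges in law to $\Normal(-\sigma^2/2,\sigma^2)$, where $\sigma^2=h^\T Jh$. Including the missingness pattern does not change this likelihood ratio. A log-likelihood ratio with such a limit implies mutual contiguity, by Le Cam's first lemma \citep[Lemma 6.4 and Example 6.5]{vdv1998}. That is, a sequence of events has probability tending to zero under $\pr_{\psi_0+h_n/\sqrt n}$ if and only if it does under $\pr_{\psi_0}$. The true law is of this form.

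\medskip\noindent\textbf{(Step 2) Imputed data.}
Let $E_n$ be sets of datasets with $\pr_{\psi_0}(X\in E_n)\to0$, and put
\[
 p_n(h):=\pr_{\psi_0+h/\sqrt n}(X\in E_n\mid X_{\obs}).
\]
For fixed $h$, the mean of $p_n(h)$ under $\pr_{\psi_0+h/\sqrt n}$ tends to zero by contiguity. Thus $p_n(h)\inP0$ under that law and, by contiguity again, under the true law. Since $0\le p_n\le1$, we have $\E p_n(h)\to0$ under the true law.

By ignorability, $\pr(X^\ell\in E_n)=\E p_n(h^\ell)$. The normal densities in assumption 3 are bounded by a constant $C$. So, for every $c>0$,
\[
 \pr(X^\ell\in E_n)\le\pr(\|h^\ell\|>c)+C\int_{\|h\|\le c}\E p_n(h)\,dh+o(1).
\]
The integral tends to zero by bounded convergence, and $h^\ell=O_p(1)$. Letting $n\to\infty$ and then $c\to\infty$ gives $\pr(X^\ell\in E_n)\to0$.

Both (a) and (b) assert that certain events have probability tending to zero. For (a), these are the events $\{\sqrt n\rho>c_n\}$ with $c_n\to\infty$. Hence both pass from $X$ to $X^\ell$.\qed

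\end{document}
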